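\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ball}{\mathbb{B}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Distribution-free canonical components for replicated spatio-temporal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the log-linear components through which the temporal and spatial patterns of a replicated Cox process depend on each other. The scores need not be normal, and each marginal log-intensity may contain further uncoupled variation of infinite rank, with no smoothness. For $p$ temporal components and a coupling of rank $r$, the product density of order $2p+1-r$ identifies the component space, and this order is sharp. With a bounded expected number of points per replication, the temporal and spatial spaces are each estimable at the minimax rate that would apply if all latent variables were observed. We also obtain confidence intervals, of length $n^{-1/2}$ up to logarithms, for a size-weighted cross-covariance that equals the usual one under normality. Without the weighting, no polynomial rate is attainable.
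\end{abstract}

\section{Introduction}

Bike trips, crimes and emergency calls are recorded with a time and a location, and the records can often be cut into days that act as replications of a point process. One day may contain only a handful of events. Its intensity function is then out of reach, but the way intensities change from day to day can be learned by pooling (Wu et al., 2013; Gervini and Khanal, 2019).

Gervini (2019) asked how the temporal and spatial patterns change together. He wrote the latent intensity as the product of a scale factor, a temporal process and a spatial process, gave the two log-processes finite Karhunen--Lo\`eve expansions with jointly normal scores, and derived confidence intervals for the cross-covariances. His theory keeps all functional parameters in fixed finite-dimensional spaces.

Two remarks in that paper point to a harder problem. First, the components that explain marginal variability need not be those that explain cross-correlation, just as principal components differ from canonical variates. One would like to estimate the latter without modelling the former. Second, the leading scores in his Chicago bike data separate weekdays from weekends, which suggests two clusters rather than a normal law. Can the canonical components be recovered from sparse replications when both the score distribution and the remaining variation are unknown?

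Available methods do not settle this. Methods based on moments use normality to convert pair correlations into covariances of log-intensities (Li and Guan, 2014; Xu et al., 2020), and the log-Gaussian assumption remains standard (Gervini and Kopischke, 2026). Qiu et al.\ (2024) avoid it, but learn the components from densely sampled replications. Shirota (2026) treats an unrestricted latent law with few observations per subject, for covariances of powers of a latent probability. Podosinnikova et al.\ (2016) extend the inter-battery model of Tucker (1958) to counts with non-Gaussian sources and arbitrary noise in each view. Their Poisson means are linear in the sources, so the loading spaces can be read from an observable cross-covariance. On the log scale that device is lost.

We show that the answer is affirmative, and that nothing is lost in the rate of convergence. We also determine exactly how many points of a replication must be examined together, and we construct confidence intervals for cross-covariances with the components left nonparametric.

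The problem reduces to regression on an unknown function of a sum of unknown vector-valued features, a form known in machine learning as a Deep Set (Zaheer et al., 2017). Horowitz and Mammen (2007) obtained optimal rates for sums of scalar features. Our main technical result is an $L^2$ stability inequality for vector features, valid at the smallest possible number of summands. The threshold $2p+1-r$ is reminiscent of the bounds of Anderson and Rubin (1956) for factor analysis and of Vandermeulen and Scott (2019) for finite mixtures, and our counterexample builds on the moment matching used by the latter. The estimators borrow median-of-means tournaments (Lugosi and Mendelson, 2020; Lecu\'e and Lerasle, 2020), pairwise conditioning (Liang and Qin, 2000) and sample-split series corrections (Newey and Robins, 2018).

Section \ref{sec:model} describes the model, Section \ref{sec:est} the estimators and Section \ref{sec:asy} the results. All proofs are in the Supplementary Material that follows. The paper is theoretical and contains no numerical study.

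\section{Doubly stochastic model with free marginal variation\label{sec:model}}

Let $B_t=[0,1]$ and $B_s=[0,1]^2$. Given $\Lambda$, let $X$ be a Poisson process on $B_t\times B_s$ with intensity $\Lambda$, where
\begin{equation}\label{model}
\log\Lambda(t,s)=Z+\mu(t)+U^\top\phi(t)+\nu(s)+V^\top\psi(s).
\end{equation}
Here $\phi:B_t\to\R^p$ and $\psi:B_s\to\R^q$ are non-random, with $p,q\ge1$, and have orthonormal coordinates that integrate to zero. The vector $W=(Z,U,V)$ and the jointly measurable \emph{random} functions $\mu$ and $\nu$ are mutually independent. Their laws are unknown and will be subject only to moment bounds. Gervini's model is the case where $W$ is normal and $\mu,\nu$ are non-random. We observe $n$ independent copies $X_1,\ldots,X_n$ of $X$.

Fix an integer $k$, and write $T=(t_1,\ldots,t_k)$ and $S=(s_1,\ldots,s_k)$. For a function $f$ of one point put $f^+(T)=\sum_jf(t_j)$, and let $\Phi=\phi^+$ and $\Psi=\psi^+$. Let $X[f]$ be the sum of $f(T,S)$ over all ordered $k$-tuples of distinct points of $X$. Then $EX[f]=\int f\rho_k$, where the product density $\rho_k=E\prod_j\Lambda(t_j,s_j)$ factorizes as
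\begin{equation}\label{fact}
\begin{gathered}
\rho_k(T,S)=A_1(T)A_2(S)\exp K\{\Phi(T),\Psi(S)\},\\
K(x,y)=\log E\exp(kZ+U^\top x+V^\top y),
\end{gathered}
\end{equation}
with $A_1=Ee^{\mu^+}$ and $A_2=Ee^{\nu^+}$. These two factors are merely measurable functions of $k$ points. We never estimate them.

The strength of the coupling is described by the spaces
\[
G_x=\spn\{\nabla_xK(x,y)-\nabla_xK(x,y'):y,y'\in\R^q\}\subseteq\R^p .
\]
We call $r_1=\max_x\dim G_x$ the \emph{temporal rank}. The \emph{spatial rank} $r_2$ is defined by exchanging $x$ and $y$. The model is \emph{irreducible} if the $G_x$ together span $\R^p$ and their spatial counterparts span $\R^q$. In that case we call the spans of $\phi$ and $\psi$ the \emph{canonical spaces}.

Irreducibility only removes components that take no part in the coupling. Indeed, if $\Pi$ projects onto the span of the $G_x$, then $K(x,y)-K(\Pi x,y)$ is free of $y$ and can be absorbed into $A_1$. The rank may be smaller than $p$. For instance, $r_1\le1$ whenever $V$ takes only two values, say one for weekdays and one for weekends.

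The cross-covariance parameters are
\[
\Sigma=\partial_x\partial_yK(0,0),\qquad \Gamma(t,s)=\phi(t)^\top\Sigma\,\psi(s).
\]
Thus $\Gamma$ is the covariance between the temporal and spatial log-intensities, each centered to integrate to zero, when replications are weighted by the $k$th power of the scale factor $\exp\iint\log\Lambda$. If $W$ is normal, or if $Z$ is independent of $(U,V)$, the weighting has no effect and $\Sigma=\cov(U,V)$. The columns of $\Sigma$ lie in $G_0$. Hence an invertible $\Sigma$ gives an irreducible model with $r_1=r_2=p=q$.

For normal scores the interaction term of $\log\rho_1$ is $\Gamma$ itself. This fails for other laws: if $Z=0$ and $U=V=\pm1$ with equal probabilities, the last factor in $\rho_1$ is $\cosh\{\phi(t)+\psi(s)\}$. For this reason we use higher orders.

\section{Parameter estimation\label{sec:est}}

The symbol $\|\cdot\|$ denotes the $L^2$ norm under Lebesgue measure. Fix $\alpha,\beta>1$ and $L>1$, and put
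\[
\epsilon_1=n^{-\alpha/(2\alpha+1)},\qquad\epsilon_2=n^{-\beta/(2\beta+2)} .
\]
Let $\mathcal H_j^\alpha$ be the set of $\R^j$-valued functions whose coordinates are orthonormal, integrate to zero and have H\"older-$\alpha$ norm at most $L$. In any given number of variables, let $\mathcal F$ be the set of real functions on the cube with sides $[-2k^2L,2k^2L]$ that extend holomorphically, with bound $L_1$, to its complex $1/L_1$-neighborhood. The constant $L_1$ depends only on $k$ and $L$ (Section \ref{s:pre}).

Since counts may have heavy tails, we replace least squares by a \emph{tournament}. Given a finite set $\mathcal N$ and independent losses $\ell_i(g)$, divide the indices $i$ into $m$ equal blocks, discarding any remainder. Here $m$ is the first odd integer above $\log|\mathcal N|+\log n$. The winner is the $g\in\mathcal N$ that minimizes
\[
\max_{g'\in\mathcal N}\ \operatorname{median}\,\{\text{block averages of }\ell_i(g)-\ell_i(g')\}.
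\]

\subsection{Canonical spaces}

By \eqref{fact}, under the probability density proportional to $\rho_k$ the law of $S$ given $T$ depends only on $\Phi(T)$. So for $w\in[0,1]^{2k}$ the regression of $e^{w^\top S}$ on $T$ is $g_0(T,w)=F\{\Phi(T),w\}$, where
\begin{equation}\label{link}
F(x,w)=\frac{\int e^{w^\top S}A_2(S)e^{K(x,\Psi(S))}\,dS}{\int A_2(S)e^{K(x,\Psi(S))}\,dS}.
\end{equation}
For $1\le j<k$ let $\mathcal N_j$ be a minimal $\epsilon_1$-net, in supremum norm, contained in
\[
\mathcal G_j=\{\tilde F(\tilde\phi^+(T),w):\tilde\phi\in\mathcal H_j^\alpha,\ \tilde F\in\mathcal F\}.
\]
Let $\hat g$ be the winner in $\bigcup_j\mathcal N_j$ for the losses
\[
\ell_i(g)=X_i\Big[\int\{e^{w^\top S}-g(T,w)\}^2dw\Big].
\]
Let $\hat p$ be the least $j$ for which $\mathcal N_j$ has an element within $L^2$ distance $1/\log n$ of $\hat g$. Let $\hat\phi$ be the inner function of the element of $\mathcal N_{\hat p}$ closest to $\hat g$. Exchanging time and space gives $\hat q$ and $\hat\psi$.

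\subsection{Cross-covariances\label{sec:cross}}

Both $A_1$ and $A_2$ cancel if we exchange locations between two replications. Write $\omega=(T,S,T',S')$ and $\omega^*=(T,S',T',S)$, and let
\[
\tau(\omega)=\rho_k(T,S)\rho_k(T',S'),\qquad
\zeta(\omega)=(\Phi(T),\Psi(S),\Phi(T'),\Psi(S')).
\]
Then $\{\tau(\omega)-\tau(\omega^*)\}/\{\tau(\omega)+\tau(\omega^*)\}=H\{\zeta(\omega)\}$, where
\[
H(x,y,x',y')=\tanh\frac{K(x,y)+K(x',y')-K(x,y')-K(x',y)}2 .
\]
Note that $\Sigma=2\partial_x\partial_yH(0)$. Call a function \emph{odd} if it changes sign when $S$ and $S'$, or $y$ and $y'$, are exchanged. Since $\{1-H(\zeta)\}\tau$ is invariant under this exchange,
\begin{equation}\label{odd}
\int f\,\{1-H(\zeta)\}\,\tau=0\qquad\text{for every odd }f\in L^2 .
\end{equation}
For the $i$th pair of replications, let $\mathbb X_i[f]$ be the sum of $f(\omega)$ over tuples $(T,S)$ of the first and $(T',S')$ of the second. Its mean is $\int f\tau$.

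To estimate $\theta=\iint a\Gamma$ for a given $a(t,s)$ with $\|a\|\le1$, split the sample into four parts of $n'=\lfloor n/8\rfloor$ pairs.

\begin{description}
\item[Step 1] Compute $\hat\phi$ and $\hat\psi$ from the first part. They define $\hat\Phi$, $\hat\Psi$ and $\hat\zeta$.

\item[Step 2] On the second part, run a tournament with losses $\mathbb X_i[\{1-\tilde H(\hat\zeta)\}^2]$, where $\tilde H$ ranges over a minimal $n^{-1}$-net contained in the odd members of $\mathcal F$. Call the winner $\hat H$, and put $\hat\Sigma=2\partial_x\partial_y\hat H(0)$.

\item[Step 3] Tile $\R^{\hat p}$ by cubes of side $1/\log n$. Call a cube \emph{good} if on it the image of Lebesgue measure under $\hat\Phi$ dominates $1/\log n$ times Lebesgue measure. Do the same for $\hat\Psi$. Let $I(\omega)$ indicate that all four blocks of $\hat\zeta(\omega)$ lie in good cubes.

Fix $\gamma$ with $\max\{1/(2\alpha),1/\beta\}<\gamma<1/2$. Let $\mathcal V$ be the linear space of triples $v=(b_1,b_2,P)$ of the following form. The $\hat p$ coordinates of $b_1$ are piecewise polynomials of degree $\lceil\alpha\rceil$ on a regular grid of about $n^\gamma$ cells, orthogonal to $1$ and $\hat\phi$. The function $b_2$ is its spatial analogue. The polynomial $P(x,y,x',y')$ is odd, of degree at most $\lceil\log^2n\rceil$ in each variable. With $\zeta_b$ denoting $\zeta$ computed from $(b_1,b_2)$, define
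\begin{align*}
\D v&=I\cdot\{P(\hat\zeta)+\nabla\hat H(\hat\zeta)^\top\zeta_b\},\\
\dot\theta(v)&=\iint a\,\{b_1^\top\hat\Sigma\hat\psi+\hat\phi^\top\hat\Sigma b_2+2\hat\phi^\top\partial_x\partial_yP(0)\,\hat\psi\}.
\end{align*}
Let $\langle v,v'\rangle_n$ be the average of $\mathbb X_i[\D v\,\D v']$ over the third part. Let $\hat v$ solve $\langle\hat v,v\rangle_n=\dot\theta(v)$ for all $v\in\mathcal V$, with $\hat v=0$ if the system is singular.

\item[Step 4] Let $\bar\xi$ and $\hat\sigma^2$ be the sample mean and variance, over the fourth part, of $\xi_i=\mathbb X_i[\D\hat v\,\{1-\hat H(\hat\zeta)\}]$. The estimator is
\[
\hat\theta(a)=\iint a\,\hat\phi^\top\hat\Sigma\hat\psi+\bar\xi .
\]
\end{description}
The whole kernel is estimated by $\hat\Gamma=\sum_{j,l}\hat\theta(\hat\phi_j\otimes\hat\psi_l)\,\hat\phi_j\otimes\hat\psi_l$.

\subsection{Choice of tuning constants}

The procedures use $k$, $\alpha$, $\beta$ and $L$, but not the dimensions or the ranks. The condition on $k$ in assumption A3 below holds whenever $k\ge2\max(p,q)$, and already at $k=p+1$ if $\Sigma$ is invertible. The nets are very large. They serve to establish what is statistically attainable, and we make no claim of computational efficiency.

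\section{Asymptotics\label{sec:asy}}

Call an interior point $T$ \emph{regular} if the Jacobian of $\Phi$ at $T$ has rank $p$. Let $\mathcal R(\phi)$ be the open set of values that $\Phi$ takes at regular points. Our assumptions are the following.

\begin{description}
\item[A1] $\phi\in\mathcal H_p^\alpha$ and $\psi\in\mathcal H_q^\beta$, with $\alpha,\beta>1$.
\item[A2] $Ee^{|W|^2/L}\le L$, $\ \sup_tEe^{4k|\mu(t)|}\le L$ and $\sup_sEe^{4k|\nu(s)|}\le L$.
\item[A3] The model is irreducible and $k\ge\max(2p+1-r_1,\,2q+1-r_2)$.
\end{description}

Under these assumptions the expected count per replication stays bounded as $n\to\infty$. The first result shows that each additional dimension of coupling saves exactly one point.

\begin{theorem}\label{th:id}
(i) Let a process satisfy A1--A3. Any process that satisfies A1--A2, has at most $p$ temporal components and has the same $\rho_k$, has the same temporal space. The same holds for the spatial components.

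(ii) For all $1\le r\le p$ and sufficiently large $L$ there are two irreducible processes satisfying A1--A2, each with $p$ temporal components, $q=1$ and $r_1=r$, whose product densities agree up to order $2p-r$ and whose temporal spaces meet only at zero.
\end{theorem}

For uniform statements, let $\mathcal K$ be any set of triples $(\phi,\psi,\text{law of }W)$ that satisfy A1--A3 and that is compact, for $C^1$ convergence of the functions and weak convergence of the laws. A single triple is allowed, and the estimators do not depend on $\mathcal K$. Let $\mathcal P$ consist of all processes \eqref{model} with triple in $\mathcal K$ and with any $\mu,\nu$ that satisfy A2. Let $d(\phi,\tilde\phi)$ be the Hilbert--Schmidt distance between the projections onto the two spans.

\begin{theorem}\label{th:rate}
There is a constant $C$ such that, for all large $n$ and all processes in $\mathcal P$, with probability at least $1-2/n$,
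\[
\hat p=p,\qquad\hat q=q,\qquad d(\hat\phi,\phi)\le C\epsilon_1,\qquad d(\hat\psi,\psi)\le C\epsilon_2 .
\]
\end{theorem}

There are no logarithmic factors, and the smoothness in one domain does not affect the rate in the other. For inference we need one more assumption.

\begin{description}
\item[A4] $\beta>2$, and $0\in\mathcal R(\phi)$ and $0\in\mathcal R(\psi)$ for every triple in $\mathcal K$.
\end{description}
For given $\phi$ and $\psi$, the two inclusions hold for all sufficiently large $k$ (Section \ref{s:pre}).

\begin{theorem}\label{th:ci}
Under A1--A4 there is a constant $C$ such that the following hold uniformly over $\mathcal P$ and $\|a\|\le1$.

(i) $\hat\theta(a)-\theta=O_P(n^{-1/2}\log^Cn)$ and $\hat\sigma=O_P(\log^Cn)$.

(ii) If the matrix $\iint a\,\phi\psi^\top$ is bounded away from zero, then
\[
\sqrt{n'}\,\{\hat\theta(a)-\theta\}/\hat\sigma\ \xrightarrow{D}\ \mathrm N(0,1).
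\]

(iii) $\|\hat\Gamma-\Gamma\|=O_P(\epsilon_1+\epsilon_2)$.
\end{theorem}

Part (ii) gives confidence intervals that account for the estimation of the components. It also covers the covariances between canonical scores, which are the singular values of $\Gamma$. For a simple nonzero singular value, let $a$ be the product of the corresponding singular functions of a copy of $\hat\Gamma$ computed from a separate half of the data. Then $\iint a\Gamma$ differs from the singular value by $O(\|\hat\Gamma-\Gamma\|^2)=o_P(n^{-1/2})$.

The last theorem shows that the rates are optimal and that the weighting in $\Sigma$ cannot be dropped.

\begin{theorem}\label{th:low}
(i) Suppose that $\mathcal K$ contains a triple whose H\"older norms are less than $L$, together with all triples that have the same law of $W$, satisfy A1 and are sufficiently $C^1$-close to it. There is a $c>0$ such that, for large $n$, every estimator $\check\phi$ satisfies
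\[
\sup_{\mathcal P}P\{d(\check\phi,\phi)\ge c\epsilon_1\}\ge c,
\]
even if all $(W_i,\mu_i,\nu_i)$ are observed. The same holds for $\psi$ with $\epsilon_2$ and, if the triple has $\Sigma\neq0$, for $\Gamma$ with $\epsilon_1+\epsilon_2$.

(ii) For $p=q=1$, $k=2$, $\beta>2$ and large $L$, there are a set $\mathcal K$ satisfying A1--A4 and a constant $C$ such that, for large $n$, every estimator $\check c$ satisfies
\[
\sup_{\mathcal P}P\{|\check c-\cov(U,V)|\ge n^{-C/\log\log n}\}\ge1/3,
\]
even if $\phi$ and $\psi$ are known and $\mu=\nu=0$.
\end{theorem}

We do not know whether the logarithm in Theorem \ref{th:ci}(i) is needed. As in Gervini (2019), the replications are independent throughout.

\section*{Supplementary Material: proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Preliminaries\label{s:pre}}

The letters $c$ and $C$ denote positive constants. By A2 and the inequalities of H\"older and Jensen,
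\begin{equation}\label{bounds}
c\le A_1,A_2,\rho_k\le C,\qquad\sup_{t,s}E\Lambda(t,s)^{4k}\le C .
\end{equation}
The upper bounds use $\mu$ and $\nu$ only through \eqref{fact} and \eqref{bounds}. With larger constants, they therefore also apply to the reduced representation described in Section \ref{sec:model}.

\paragraph{Links.} The function $e^K$ is entire, bounded on bounded sets, and bounded away from zero on bounded real sets, uniformly under A2. Thus $F$ and $H$ are ratios of entire functions. By Cauchy's estimates their denominators stay away from zero on a fixed complex neighborhood of the cube. We choose $L_1$ so that $F,H\in\mathcal F$. Under A2, weak convergence of the law of $W$ implies locally uniform convergence of $K$ and its derivatives.

The set $\mathcal F$ is compact in $C^2$ by Montel's theorem. Truncated Chebyshev expansions of degree $N$ approximate its members within $Ce^{-cN}$ in $C^2$, so its $\epsilon$-entropy is at most a power of $\log(1/\epsilon)$. A H\"older-$\alpha$ ball in $d_0$ variables has entropy $O(\epsilon^{-d_0/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\log|\mathcal N_j|\le Cn\epsilon_1^2$, and likewise in space.

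Differentiating \eqref{link} shows that $u^\top\nabla_xF(x,w)$ is the covariance of $e^{w^\top S}$ and $u^\top\nabla_xK\{x,\Psi(S)\}$ under a positive density. It vanishes for all $w$ if and only if the second function is constant in $S$. The range of $\Psi$ has interior points when $k\ge q$, as shown next. By analyticity the condition therefore means $u\perp G_x$, so
\begin{equation}\label{spanF}
\spn\{\nabla_xF(x,w):w\in[0,1]^{2k}\}=G_x .
\end{equation}

\paragraph{Charts.} The gradients of $\phi_1,\ldots,\phi_p$ are linearly independent functions. Choose interior points one at a time, each at a place where some combination that vanishes at the earlier points does not vanish. After at most $p$ points no such combination is left. So any sum of $p$ or more terms $\phi(t_j)$ has regular points.

Let $T_0$ be regular, let $\phi_n\to\phi$ in $C^1$, and put $\Phi_n=\phi_n^+$. Adjoin to $\Phi$ some Cartesian coordinates $o(T)$ so that the Jacobian at $T_0$ is nonsingular. The contraction proof of the inverse function theorem applies uniformly in $n$. It gives a ball $\ball$ centered at $\Phi(T_0)$ and a box $O$ such that, for large $n$, $(\Phi_n,o)$ has an inverse $\Xi_n$ on $\ball\times O$. The Jacobian determinants of the $\Xi_n$ are bounded away from zero and infinity, and $\Xi_n$ converges uniformly to the inverse $\Xi$ of $(\Phi,o)$. We call this a \emph{chart}.

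\paragraph{Assumption A4.} Suppose that sums of $p$ terms cover a ball $\ball(x_0,\delta)$ at regular points. Then sums of $lp$ terms cover $\ball(lx_0,l\delta)$ at regular points. The convex hull of the range of $\phi$ has $0$ in its interior, so $N$ times this hull contains $-lx_0$ for all large $N$. By rounding the weights in Carath\'eodory's theorem, $-lx_0$ lies within a distance $C$, independent of $l$ and $N$, of a sum of $N$ values of $\phi$ at interior points. Taking $l\delta>C$ gives $0\in\mathcal R(\phi)$ for $k=lp+N$. This is a version of the averaging theorem of Seymour and Zaslavsky (1984).

\begin{lemma}\label{l:mom}
For $j=2,4$ we have $E|X[f]|^j\le C\int|f|^j$ and $E|\mathbb X[f]|^j\le C\int|f|^j$. If $f(\omega)$ is bounded and invariant under permutations of the points within each replication, then $\var\mathbb X[f]\ge\int f^2\tau$.
\end{lemma}

\begin{proof}
If $X$ has $N$ points, H\"older's inequality gives $|X[f]|^j\le N^{k(j-1)}X[|f|^j]$. By the multivariate Mecke formula, the right side has mean
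\[
\int|f(T,S)|^j\,E\Big\{(N+k)^{k(j-1)}\prod_l\Lambda(t_l,s_l)\Big\}\,dT\,dS .
\]
The inner expectation is bounded, by \eqref{bounds} and H\"older's inequality. For pairs, apply the same argument to both replications.

A square integrable Poisson $U$-statistic of order $m$ with symmetric kernel $h$ has variance at least $m!\int h^2$, where the integral is taken with respect to the product intensity (Reitzner and Schulte, 2013, Lemma 3.5). Given the two intensities, $\mathbb X[f]$ is such a statistic, of order $2k$, on the disjoint union of two copies of the domain. The bound is then $(k!)^2$ times the integral of $f^2$ against the intensities. Take expectations.
\end{proof}

\begin{lemma}\label{l:mom}
Let $\mathcal N$ and $g_0$ lie in a space with norm $|\cdot|$. Suppose that there are at least $cn\ge m$ independent and identically distributed losses, with
\[
E\{\ell(g)-\ell(g')\}=|g-g_0|^2-|g'-g_0|^2,\qquad\var\{\ell(g)-\ell(g')\}\le C|g-g'|^2 .
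\]
With probability at least $1-1/n$, the winner is within $C'\{\min_{g\in\mathcal N}|g-g_0|+(m/n)^{1/2}\}$ of $g_0$.
\end{lemma}

\begin{proof}
Let $g_*$ attain the minimum distance $\delta$, and put $\eta=C_1(m/n)^{1/2}$ with $C_1$ large. By Chebyshev's inequality, a block average of $\ell(g)-\ell(g_*)$ deviates from its mean by more than $\eta|g-g_*|$ with probability at most $e^{-4}/4$. The median does so with probability at most $2^m(e^{-4}/4)^{m/2}=e^{-2m}$. Outside an event of probability $|\mathcal N|e^{-2m}\le1/n$, the median for every $g$ is thus at least $|g-g_0|^2/2-\Delta$, where $\Delta=3\delta^2/2+\eta^2$. Exchanging the two candidates changes the sign of the median, so the criterion at $g_*$ is at most $\Delta$. The winner therefore has $|g-g_0|^2\le4\Delta$.
\end{proof}

\subsection{Rigidity and stability of sums}

In this section $B$ is a cube of any dimension, and $\phi\in C^1(B;\R^p)$ has orthonormal coordinates that integrate to zero. A prime denotes a Jacobian matrix. Let $\mathcal Y$ be a cube. Let $J:\R^p\times\mathcal Y\to\R^p$ be analytic in $x$, with $J$ and all its $x$-derivatives jointly continuous. Put $G_x=\spn\{J(x,w):w\in\mathcal Y\}$ and $r=\max_x\dim G_x$. We assume that the $G_x$ together span $\R^p$ and that $k\ge2p+1-r$. In particular, $k>p$.

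\begin{lemma}\label{l:rig}
Let $f,g\in C^1(B;\R^p)$, one of which is $\phi$. Suppose that for every regular $T$ and every $w$ there is a $z\in\R^p$ with
\[
J\{\Phi(T),w\}^\top f'(t_j)=z^\top g'(t_j),\qquad j=1,\ldots,k .
\]
Then every coordinate of $f$ lies in the span of $1$ and the coordinates of $g$.
\end{lemma}

\begin{proof}
Let $\mathcal E_g$ be the span of the gradients of the coordinates of $g$, and let $\mathcal E$ be the span of those of $f$ and $g$ together. Put $\mathcal C=\{u:u^\top f'\in\mathcal E_g\}$ and $l=\dim\mathcal C$. Then $\mathcal E/\mathcal E_g\cong\R^p/\mathcal C$, so $\dim\mathcal E\le2p-l$. Suppose that $l<p$.

Let $\mathcal E_T$ be the space of elements of $\mathcal E$ that vanish at $t_1,\ldots,t_k$. Choose the points one at a time, first as in Section \ref{s:pre} to make $T$ regular, and afterwards at places where some remaining element of $\mathcal E$ is nonzero. Each point lowers the dimension until it reaches zero. Hence
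\[
\dim\mathcal E_T\le(2p-l-k)_+\le(r-l-1)_+ .
\]
This bound and regularity persist in a neighborhood of $T$, whose image under $\Phi$ is open. Each of the sets $\{x:\dim G_x<r\}$ and $\{x:G_x\subseteq\mathcal C\}$ lies in the zero set of a nonzero analytic function. We can thus move $T$ so that $x=\Phi(T)$ avoids both.

By hypothesis, the image of $\mathcal E_T$ in $\mathcal E/\mathcal E_g$ contains the image of $G_x$ in $\R^p/\mathcal C$. The latter has dimension at least $\max(1,r-l)>(r-l-1)_+$, a contradiction. So $l=p$.
\end{proof}

The next lemma passes from this pointwise statement to $L^2$ without losing derivatives. Its proof shows that an almost undetectable perturbation of $\phi$ must be close to a smooth function of $\phi$ itself, and so cannot oscillate rapidly.

\begin{lemma}\label{l:lin}
Let $\phi_n\to\phi$ in $C^1$. Let $b_n\in L^2(B;\R^p)$ have norm one, with coordinates orthogonal to $1$ and to those of $\phi_n$. There are no Borel functions $h_n$ such that
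\begin{equation}\label{null}
h_n\{\Phi_n(T),w\}+J\{\Phi_n(T),w\}^\top b_n^+(T)\longrightarrow0
\end{equation}
in $L^2(\Phi^{-1}(Q)\times\mathcal Y)$ for every compact $Q\subset\mathcal R(\phi)$.
\end{lemma}

\begin{proof}
Suppose that there are.

\emph{A subsequence of $b_n$ converges in $L^2$ to a $C^1$ function.} Since $k-1\ge p$, the sum of the first $k-1$ terms has a chart $\Xi_n$ on some $\ball(x_0,4\delta)\times O$. The open set $\ball(x_0,4\delta)+\phi(B)$ is contained in $\mathcal R(\phi)$. Let $\bar b_n(u)$ be the average over $o\in O$ of $\sum_{j<k}b_n(t_j)$ evaluated at $\Xi_n(u,o)$. These functions are bounded in $L^2$. Write $t=t_k$, change variables in \eqref{null} and average over $o$. This gives
\begin{equation}\label{avg}
h_n\{u+\phi_n(t),w\}+J\{u+\phi_n(t),w\}^\top\{\bar b_n(u)+b_n(t)\}\longrightarrow0
\end{equation}
in $L^2(\ball(x_0,3\delta)\times B\times\mathcal Y)$. In particular, the first term is bounded in that space.

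Let $\Omega$ be the open $\delta/2$-neighborhood of $\phi(B)$. Partition $B$ into finitely many cubes on which $\phi$ oscillates by less than $\delta/4$. For large $n$ and each $z\in\Omega$, on one of these cubes we have $|\phi_n(t)-z|<\delta$, and hence $\ball(x_0+z,\delta)\subset\ball(x_0+\phi_n(t),3\delta)$. Averaging over that cube yields
\begin{equation}\label{hb}
\sup_{z\in\Omega}\int_{\ball(x_0+z,\delta)}\int_{\mathcal Y}h_n(x,w)^2\,dw\,dx\le C .
\end{equation}

Take a smooth, nonzero $\chi\ge0$ supported in $\ball(x_0,\delta)$. Multiply \eqref{avg} by $\chi(u)J\{u+\phi_n(t),w\}$ and integrate over $u$ and $w$. We obtain $N(\phi_n)b_n+R_n(\phi_n)\to0$ in $L^2(B)$, where
\begin{align*}
N(z)&=\iint\chi(u)\,(JJ^\top)(u+z,w)\,du\,dw,\\
R_n(z)&=\iint\chi(x-z)J(x,w)h_n(x,w)\,dx\,dw\\
&\qquad+\iint\chi(u)\,(JJ^\top)(u+z,w)\,\bar b_n(u)\,du\,dw .
\end{align*}
The smooth matrix $N(z)$ is positive definite for every $z$. Indeed, a null vector would be orthogonal to $J(x,w)$ for all $w$ and all $x$ in an open set, and so for all $x$.

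Derivatives of $R_n$ fall only on $\chi$ and $J$, so \eqref{hb} bounds $R_n$ in $C^2(\Omega)$. By the Arzel\`a--Ascoli theorem, a subsequence of $N^{-1}R_n$ converges in $C^1$ on compact subsets of $\Omega$. Along it, $b_n\to b$ in $L^2$ with $b\in C^1$. The limit has norm one and is orthogonal to $1$ and $\phi$.

\emph{The limit must be zero.} Put $f(T,w)=J\{\Phi(T),w\}^\top b^+(T)$. In a small chart for all $k$ terms, around any regular point, \eqref{null} says that $h_n(x,w)+f\{\Xi_n(x,o),w\}\to0$ in $L^2$. So the continuous function $f\{\Xi(x,o),w\}$ is an $L^2$ limit of functions free of $o$, and is itself free of $o$. The gradient of $f$ in $T$ thus lies in the row space of $\Phi'(T)$. But
\[
\partial_{t_j}f=J^\top b'(t_j)+\{b^+(T)^\top\partial_xJ\}\,\phi'(t_j),
\]
and the vector in braces does not depend on $j$. Lemma \ref{l:rig}, applied to the pair $(b,\phi)$, puts the coordinates of $b$ in the span of $1$ and $\phi$. Hence $b=0$, a contradiction.
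\end{proof}

\subsection{Proof of Theorem \ref{th:id}}

(i) Equality of the product densities gives $F\{\Phi(T),w\}=\tilde F\{\tilde\Phi(T),w\}$. Differentiate in each $t_j$. By \eqref{spanF} and A3, Lemma \ref{l:rig} applies with $J=\nabla_xF$, $f=\phi$ and $g=\tilde\phi$, padded with zeros if necessary. All coordinates integrate to zero, so the span of $\phi$ is contained in that of $\tilde\phi$. The dimensions force equality.

(ii) Put $l=2p-r$. Let $V$ be uniform on $\{0,\ldots,r\}$. Given $V$, let $A$ be $V+1$ plus a Binomial$(l+1,1/2)$ variable, conditioned on $A$ being even in the first process and odd in the second. Each parity has probability $1/2$ before conditioning, and $A$ takes $p+1$ values in $\{1,\ldots,2p+2\}$. For any smooth normalized $\psi$, let
\[
\Lambda(t,s)=(A+t)\,e^{V\psi(s)} .
\]
Finite differences of order $l+1$ annihilate polynomials of degree $l$. So the first $l$ moments of $A$ given $V$ are the same in both processes, and so are $\rho_1,\ldots,\rho_l$.

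Let $a_0$ be the least value of $A$, and take $\mu(t)=\log(a_0+t)$. The temporal space is spanned by the centered functions $\log\{(a+t)/(a_0+t)\}$. The functions $1/(a+t)$, $1\le a\le2p+2$, are linearly independent. Hence the two spaces have dimension $p$ and meet only at zero.

Rank and irreducibility do not depend on the basis. In the basis just given,
\[
e^{K(x,y)}=\sum_{j=0}^re^{jy}M_j(z),\qquad M_j(z)=\sum_a\pi_{ja}z_a ,
\]
where $\pi_{ja}=P(V=j,A=a)$, $z_a$ is a positive multiple of $e^{x_a}$, and $x_{a_0}=0$. The functions $e^{jy}$ are linearly independent, so $G_x$ is spanned by the vectors $\nabla_x\log(M_j/M_0)$.

The matrix $(\pi_{ja})$ has rank $r+1$. To see this, take a vanishing combination of its rows. The same combination of the signed measures $a\mapsto(-1)^a\binom{l+1}{a-j-1}$ is supported on the $p+1$ points of the other parity. It annihilates polynomials of degree $l\ge p$, so it is zero. These signed measures have different leftmost atoms, so all coefficients are zero. Consequently the stochastic matrix $(\pi_{ja}z_a/M_j)$ has $r$ independent row differences. They sum to zero, so they remain independent when column $a_0$ is deleted. Thus $\dim G_x=r$.

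Finally, let $u$ be orthogonal to every $G_x$, and put $u_{a_0}=0$. Then $\sum_a\pi_{ja}u_az_a/M_j(z)$ is the same rational function for all $j$. The linear forms $M_0$ and $M_1$ are not proportional, so this function is constant. All $u_a$ are then equal, and $u=0$. Spatial irreducibility holds because $q=1$ and $K$ is not additive. \qed

\subsection{Proof of Theorem \ref{th:rate}}

\begin{lemma}\label{l:stab}
There is a constant $C$ such that, for every process in $\mathcal P$, every $j\le p$, and all $\tilde\phi\in\mathcal H_j^\alpha$ and $\tilde F\in\mathcal F$,
\[
d(\tilde\phi,\phi)\le C\,\|\tilde F(\tilde\phi^+,\cdot)-F(\Phi,\cdot)\| .
\]
\end{lemma}

\begin{proof}
Otherwise there are sequences along which the norm on the right is $o(d_n)$, where $d_n=d(\tilde\phi_n,\phi_n)>0$. Pass to a subsequence along which $j$ is constant, the triples converge in $\mathcal K$, the factors $A_2$ converge weak-$*$, $\tilde\phi_n\to\tilde\phi$ in $C^1$, and $\tilde F_n\to\tilde F$ in $C^2$. Then $F_n\to F$ in $C^2$, where $F$ again has the form \eqref{link} with $c\le A_2\le C$. So $J=\nabla_xF$ satisfies \eqref{spanF}.

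In the limit, $\tilde F(\tilde\phi^+,\cdot)=F(\Phi,\cdot)$. As in Theorem \ref{th:id}(i), $j=p$ and $\tilde\phi=O\phi$ for an orthogonal matrix $O$. By analyticity, $\tilde F(Ox,w)=F(x,w)$ for $|x|<2k^2L$.

Let $O_n=\int\tilde\phi_n\phi_n^\top$, so that $O_n\to O$, and write $\tilde\phi_n=O_n(\phi_n+\delta_nb_n)$ with $\delta_n>0$ and $\|b_n\|=1$. Then $b_n$ is orthogonal to $1$ and $\phi_n$, $\delta_nb_n\to0$ uniformly, and $d_n/\delta_n\to\sqrt2$. By the mean value theorem,
\[
\frac{\tilde F_n(\tilde\phi_n^+,w)-F_n(\Phi_n,w)}{\delta_n}
=\frac{\tilde F_n(O_n\Phi_n,w)-F_n(\Phi_n,w)}{\delta_n}+\{J(\Phi_n,w)+o(1)\}^\top b_n^+ ,
\]
with $o(1)$ uniform. The left side tends to zero in $L^2$, which contradicts Lemma \ref{l:lin}.
\end{proof}

The losses defining $\hat g$ satisfy the mean condition of Lemma \ref{l:mom} in the $L^2$ norm weighted by $\int\rho_k\,dS$. By \eqref{bounds} this norm is equivalent to $\|\cdot\|$. The responses and candidates are bounded, so Lemma \ref{l:mom} gives the variance condition. As $g_0\in\mathcal G_p$ and $m\le Cn\epsilon_1^2$, we get $\|\hat g-g_0\|\le C\epsilon_1$ with probability at least $1-1/n$.

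Spaces of different dimensions are at distance $d\ge1$. So Lemma \ref{l:stab} keeps $\mathcal G_j$ at distance at least $1/C$ from $g_0$ when $j<p$, and $\hat p=p$ for large $n$. The selected element of $\mathcal N_p$ is within $C\epsilon_1$ of $g_0$, and Lemma \ref{l:stab} gives $d(\hat\phi,\phi)\le C\epsilon_1$. The spatial argument is identical. \qed

\subsection{Proof of Theorem \ref{th:ci}}

Write $\lesssim$ for inequality up to a constant times a power of $\log n$. The power will depend only on $k$.

\paragraph{Preliminary estimators.} Work on the event of Theorem \ref{th:rate} for the first part. Rotate $\phi$ and $U$ so that $\int\phi\hat\phi^\top$ is symmetric and nonnegative definite, and do the same in space. This leaves $\Gamma$ unchanged. Now $\|\phi-\hat\phi\|\le d(\phi,\hat\phi)$, and
$2\int(\hat\phi-\phi)\hat\phi^\top=\int(\hat\phi-\phi)(\hat\phi-\phi)^\top$. On a H\"older-$\alpha$ ball in $d_0$ variables we have the interpolation inequality $\|f\|_\infty\le C\|f\|^{2\alpha/(2\alpha+d_0)}$. Since $\alpha>1$ and $\beta>2$,
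\begin{equation}\label{prelim}
\|\hat\zeta-\zeta\|\le Cn^{-1/3},\quad
\|\hat\zeta-\zeta\|_\infty\le Cn^{-2/9},\quad
\Big|\int(\phi-\hat\phi)\hat\phi^\top\Big|\le Cn^{-2/3},
\end{equation}
and the last bound also holds for $\psi$. By \eqref{odd} and Lemma \ref{l:mom}, Lemma \ref{l:mom} applies to Step 2 in $L^2(\tau)$ with $g_0=H(\zeta)$. Since $H$ is Lipschitz, with probability at least $1-1/n$,
\begin{equation}\label{Hhat}
\|(\hat H-H)(\hat\zeta)\|\le Cn^{-1/3}.
\end{equation}

We condition on the first two parts. For uniformity it suffices to take any sequence of processes, functions $a$ and outcomes satisfying \eqref{prelim}--\eqref{Hhat}, and to prove the claims along a subsequence. By compactness we may assume that the rotated triples converge to a triple for which A3 and A4 hold. Its functions are denoted by $\phi_\infty$, $\psi_\infty$, $K_\infty$ and $H_\infty$. Then also $\hat\phi\to\phi_\infty$ and $\hat\psi\to\psi_\infty$ in $C^1$.

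\paragraph{Polynomials on good cubes.} Cover a compact subset of $\mathcal R(\phi_\infty)$ by finitely many charts. On a neighborhood of that subset the law of $\hat\Phi$ dominates a fixed multiple of Lebesgue measure, so the cubes that meet the subset are good for large $n$. The same holds in space. Let $\mathcal O$ be the union of the products of four good cubes. By A4, eventually $0\in\mathcal O$.

On $\mathcal O$ the law of $\hat\zeta$ dominates $\log^{-4}n$ times Lebesgue measure. On an interval of length $h$, a polynomial of degree $N$ satisfies $\|P\|_\infty\le(N+1)h^{-1/2}\|P\|$, by its Legendre expansion, and $\|P'\|_\infty\le2N^2h^{-1}\|P\|_\infty$, by Markov's inequality. Applying these in each variable gives
\begin{equation}\label{poly}
\|P\|_{C^2(\mathcal O)}\lesssim\|I\,P(\hat\zeta)\|
\end{equation}
for the polynomials of Step 3. One of them, $P_0$, is within $1/n$ of $H-\hat H$ in $C^2$. Hence \eqref{Hhat} and \eqref{poly} give
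\begin{equation}\label{HC2}
\|H-\hat H\|_{C^2(\mathcal O)}+|\Sigma-\hat\Sigma|\lesssim n^{-1/3}.
\end{equation}

\paragraph{The linearization is well conditioned.} We claim that, for large $n$,
\begin{equation}\label{coer}
\|b_1\|+\|b_2\|\le C\|\D v\|\qquad\text{for all }v\in\mathcal V .
\end{equation}
If not, then along a subsequence $\|\D v\|\to0$ while one of the two norms, say $\|b_1\|$, equals one. Restrict $w=(S,T',S')$ to a small cube $\mathcal Y$ on which all three blocks are regular for the limiting components. For compact $Q\subset\mathcal R(\phi_\infty)$, eventually $I=1$ on $\Phi_\infty^{-1}(Q)\times\mathcal Y$. Put
\[
J(x,w)=\nabla_xH_\infty\{x,\Psi_\infty(S),\Phi_\infty(T'),\Psi_\infty(S')\}.
\]
This is a positive multiple of $\nabla_xK_\infty\{x,\Psi_\infty(S)\}-\nabla_xK_\infty\{x,\Psi_\infty(S')\}$. The two spatial arguments range over sets with interior points, so these vectors span $G_x$ by analyticity.

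The only term of $\D v$ that depends on $T$ other than through $\hat\Phi(T)$ is $I\,\nabla_x\hat H(\hat\zeta)^\top b_1^+(T)$. By \eqref{HC2}, $\nabla_x\hat H(\hat\zeta)=J\{\hat\Phi(T),w\}+o(1)$ uniformly where $I=1$. So \eqref{null} holds with $\phi_n=\hat\phi$, contrary to Lemma \ref{l:lin}. The case $\|b_2\|=1$ is symmetric. This proves \eqref{coer}.

It follows that $\|IP(\hat\zeta)\|\le C\|\D v\|$, so $\D$ is injective. Piecewise polynomials satisfy $\|b_j\|_\infty\le Cn^{\gamma/2}\|b_j\|$. With \eqref{poly} we obtain
\begin{equation}\label{lev}
|\dot\theta(v)|\lesssim\|\D v\|,\qquad\|\D v\|_\infty\lesssim n^{\gamma/2}\|\D v\| .
\end{equation}

\paragraph{Remainders.} Let $\Pi$ be the orthogonal projection onto all piecewise polynomials of the given degree on the temporal grid. Then $\Pi(\phi-\hat\phi)$ has zero integral and is within $Cn^{-\gamma\alpha}$ of $\phi-\hat\phi$. By \eqref{prelim}, its inner products with the coordinates of $\Pi\hat\phi$ are $O(n^{-\gamma\alpha}+n^{-2/3})$. Those coordinates have zero integral and are asymptotically orthonormal. Subtracting the projection onto them gives an admissible $b_{10}$ within $C(n^{-\gamma\alpha}+n^{-2/3})$ of $\phi-\hat\phi$. Construct $b_{20}$ in the same way, with $n^{-\gamma\beta/2}$ in place of $n^{-\gamma\alpha}$.

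Put $v_0=(b_{10},b_{20},P_0)$, so that $\|\D v_0\|\lesssim n^{-1/3}$. Where $I=1$, Taylor's formula gives
\begin{multline*}
H(\zeta)-\hat H(\hat\zeta)-\D v_0=(H-\hat H-P_0)(\hat\zeta)+\nabla(H-\hat H)(\hat\zeta)^\top(\zeta-\hat\zeta)\\
+\nabla\hat H(\hat\zeta)^\top(\zeta-\hat\zeta-\zeta_{b_0})+O(|\zeta-\hat\zeta|^2).
\end{multline*}
Up to logarithms, the four terms have norms at most $n^{-1}$, $n^{-2/3}$, $n^{-\gamma\alpha}+n^{-\gamma\beta/2}+n^{-2/3}$ and $n^{-5/9}$. Expanding the trilinear expression $\phi^\top\Sigma\psi$ in the same way, we find a $\kappa>0$, depending only on $\alpha,\beta,\gamma$, such that
\begin{equation}\label{rem}
\|I\{H(\zeta)-\hat H(\hat\zeta)\}-\D v_0\|+\Big|\theta-\iint a\,\hat\phi^\top\hat\Sigma\hat\psi-\dot\theta(v_0)\Big|\lesssim n^{-1/2-\kappa}.
\end{equation}

\paragraph{The estimated inner product.} Let $\langle v,v'\rangle=\int\D v\,\D v'\,\tau$ and $\Delta=\langle\cdot,\cdot\rangle_n-\langle\cdot,\cdot\rangle$. For a basis $(e_j)$ that is orthonormal under $\langle\cdot,\cdot\rangle$, \eqref{lev} gives $\sum_j(\D e_j)^2\lesssim n^\gamma$ pointwise. By Lemma \ref{l:mom},
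\[
E\sum_{j,l}\Delta(e_j,e_l)^2\lesssim n^{2\gamma-1},\qquad
E\sum_j\Delta(e_j,v_0)^2\lesssim n^{\gamma-5/3}.
\]
Recall that $\gamma<1/2$. With probability tending to one, therefore, $|\Delta(v,v)|\le\langle v,v\rangle/2$ and $|\Delta(v,v_0)|\le n^{-7/12}\|\D v\|$ for all $v$. Condition on the third part and work on this event. Then $\langle\hat v,\hat v\rangle\le2\dot\theta(\hat v)$, and \eqref{lev} gives $\|\D\hat v\|\lesssim1$.

\paragraph{Conclusion.} The function $\D\hat v$ is odd and vanishes where $I=0$. By \eqref{odd},
\[
E\xi_i=\int\D\hat v\cdot I\{H(\zeta)-\hat H(\hat\zeta)\}\,\tau .
\]
Also, $\langle\hat v,v_0\rangle=\dot\theta(v_0)-\Delta(\hat v,v_0)$. Together with \eqref{rem}, these identities show that the conditional bias of $\hat\theta(a)$ is $o(n^{-1/2})$. Lemma \ref{l:mom} and \eqref{lev} give $E\xi_i^2\lesssim1$ and $E\xi_i^4\lesssim n^\gamma$. This proves (i).

For (ii), let $Q=\iint a\,\hat\phi\hat\psi^\top$, so that $|Q|\ge c$ in Frobenius norm. Take $v=(0,0,P)$ with $P=(x-x')^\top Q(y-y')$. Then
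\[
2|Q|^2=\dot\theta(v)=\langle\hat v,v\rangle_n\le C\|\D\hat v\|\,|Q| ,
\]
so $\|\D\hat v\|\ge c$. On $\mathcal O$ we have $|H|\le1-c$, and so eventually $1-\hat H\ge c/2$ by \eqref{HC2}. Lemma \ref{l:mom} now gives $\var\xi_i\ge c$. Hence $E\xi_i^4/\{n'(\var\xi_i)^2\}\to0$. Lyapunov's theorem applies, and $\hat\sigma^2/\var\xi_i\to1$ in probability by Chebyshev's inequality.

For (iii), the argument allows $a$ to depend on the first part. By (i), $\hat\Gamma$ is within $O_P(n^{-1/2}\log^Cn)$ of the projection of $\Gamma$ onto the span of the $\hat\phi_j\otimes\hat\psi_l$. By Theorem \ref{th:rate}, that projection is within $C(\epsilon_1+\epsilon_2)$ of $\Gamma$. \qed

\subsection{Proof of Theorem \ref{th:low}}

(i) We give the argument for a domain of dimension $d_0$ and smoothness $\alpha$. Take $\mu=\nu=0$. Divide the domain into $M=h^{-d_0}$ cubes of side $h\asymp n^{-1/(2\alpha+d_0)}$. Fix a $(p+2)$-dimensional space of smooth functions supported inside the unit cube. For the $j$th cell, choose a member of unit $L^2$ norm whose rescaling $u_j$ to that cell is orthogonal to $1,\phi_1,\ldots,\phi_p$. For $\sigma\in\{\pm1\}^M$, replace one coordinate $\phi_l$ by
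\[
\phi_l^\sigma=(1-\delta^2)^{1/2}\phi_l+\delta\sum_j\sigma_ju_j,\qquad\delta=c_0h^\alpha .
\]
Orthonormality is preserved. For small $c_0$ and large $n$ the new triples lie in $\mathcal K$, because $\alpha>1$.

The Kullback--Leibler divergence between two Poisson laws is $\int\{\lambda'\log(\lambda'/\lambda)-\lambda'+\lambda\}$. By A2, the divergence of the perturbed law of $(W_i,X_i)_{i\le n}$ from the unperturbed law is therefore at most $Cn\delta^2\le Cc_0^2M$. The Varshamov--Gilbert bound gives at least $2^{M/8}$ sign vectors at mutual Hamming distance at least $M/8$, and the corresponding spaces are at distance at least $c\delta$. For small $c_0$, Fano's method yields the result (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). For $\Gamma$, choose $l$ so that row $l$ of $\Sigma$ (column $l$, in space) is nonzero. The kernels are then also $c\delta$ apart.

(ii) We use moment matching for Poisson mixtures, as in Wu and Yang (2016). Let $\phi(t)=\sqrt{12}\,(t-1/2)$ and $\psi(s)=\phi(s_1)$, for which A4 holds. Under $Q_0$, let $Z=0$ and let $U=V$ be uniform on $\{\pm1\}$. Given $(U,V)$, the total mass $\lambda=\iint\Lambda$ determines $Z$. Consider the laws $(1-\eta)Q_0+\eta Q$, where $Q$ is induced by any law of $(U,V,\lambda)$ on $\{\pm1\}^2\times[1,2]$. For a small fixed $\eta$ they all have $\Sigma\ge1/2$, so they form an admissible $\mathcal K$.

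Let $f(\lambda)=e^\lambda/\lambda$ and $\lambda_j=1+j/m$, and define the signed measure
\[
\sigma=2^{-m}\sum_{j=0}^m(-1)^j\binom mjf(\lambda_j)\,\delta_{\lambda_j}.
\]
Its total variation $\bar\sigma$ lies in $[e,e^2/2]$. Let $Q_\pm(u,v,d\lambda)=\{|\sigma|(d\lambda)\pm uv\,\sigma(d\lambda)\}/(4\bar\sigma)$. Under both resulting laws $EU=EV=0$, and the two covariances differ by $2\eta|\int d\sigma|/\bar\sigma$.

By the mean value theorem for differences, $|\int d\sigma|=(2m)^{-m}|f^{(m)}(\lambda)|$ for some $\lambda\in[1,2]$. Since $f(\lambda)=1/\lambda+\int_0^1e^{\lambda x}dx$, we have $|f^{(m)}|\ge m!\,2^{-m-1}-e^2$. So for large $m$ the covariances differ by at least $c(4e)^{-m}$.

Let $g_{uv}$ be the density of a single point given $(U,V)=(u,v)$. On the event that $X$ has $j$ points, the difference between its two laws is
\[
\frac{\eta}{2\bar\sigma}\sum_{u,v}uv\,g_{uv}^{\otimes j}\int\frac{e^{-\lambda}\lambda^j}{j!}\,d\sigma .
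\]
For $j=0$ this vanishes because $\sum uv=0$. For $1\le j\le m$ it vanishes because the integral is a multiple of an $m$th difference of $\lambda^{j-1}$. The total variation distance between the two samples is thus at most $Cn\sum_{j>m}2^j/j!$. This tends to zero for $m=\lceil2\log n/\log\log n\rceil$, and Le Cam's two-point bound finishes the proof. \qed

\section*{References}

\begin{description}
\item Anderson, T.W., and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability} \textbf{5} 111--150.

\item Gervini, D. (2019). Doubly stochastic models for replicated spatio-temporal point processes. \emph{ArXiv} \textbf{1903.09253}.

\item Gervini, D., and Khanal, M. (2019). Exploring patterns of demand in bike sharing systems via replicated point process models. \emph{Journal of the Royal Statistical Society Series C} \textbf{68} 585--602.

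\item Gervini, D., and Kopischke, S.A. (2026). Trend and seasonality estimation for point-process time series. \emph{ArXiv} \textbf{2605.21884}.

\item Horowitz, J.L., and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{The Annals of Statistics} \textbf{35} 2589--2619.

\item Lecu\'e, G., and Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. \emph{The Annals of Statistics} \textbf{48} 906--931.

\item Li, Y., and Guan, Y. (2014). Functional principal component analysis of spatiotemporal point processes with applications in disease surveillance. \emph{Journal of the American Statistical Association} \textbf{109} 1205--1215.

\item Liang, K.-Y., and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{Journal of the Royal Statistical Society Series B} \textbf{62} 773--786.

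\item Lugosi, G., and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. \emph{Journal of the European Mathematical Society} \textbf{22} 925--965.

\item Newey, W.K., and Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. \emph{ArXiv} \textbf{1801.09138}.

\item Podosinnikova, A., Bach, F., and Lacoste-Julien, S. (2016). Beyond CCA: moment matching for multi-view models. \emph{ArXiv} \textbf{1602.09013}.

\item Qiu, J., Dai, X., and Zhu, Z. (2024). Nonparametric estimation of repeated densities with heterogeneous sample sizes. \emph{Journal of the American Statistical Association} \textbf{119} 176--188.

\item Reitzner, M., and Schulte, M. (2013). Central limit theorems for $U$-statistics of Poisson point processes. \emph{The Annals of Probability} \textbf{41} 3879--3909.

\item Seymour, P.D., and Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs. \emph{Advances in Mathematics} \textbf{52} 213--240.

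\item Shirota, S. (2026). Replication design, identification and minimax estimation of nonlinear latent covariance. \emph{ArXiv} \textbf{2612.09269}.

\item Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation.} Springer, New York.

\item Tucker, L.R. (1958). An inter-battery method of factor analysis. \emph{Psychometrika} \textbf{23} 111--136.

\item van der Vaart, A.W., and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes.} Springer, New York.

\item Vandermeulen, R.A., and Scott, C.D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{The Annals of Statistics} \textbf{47} 2704--2733.

\item Wu, S., M\"uller, H.-G., and Zhang, Z. (2013). Functional data analysis for point processes with rare events. \emph{Statistica Sinica} \textbf{23} 1--23.

\item Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} \textbf{62} 3702--3720.

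\item Xu, G., Wang, M., Bian, J., Huang, H., Burch, T.R., Andrade, S.C., Zhang, J., and Guan, Y. (2020). Semi-parametric learning of structured temporal point processes. \emph{Journal of Machine Learning Research} \textbf{21}.

\item Zaheer, M., Kottur, S., Ravanbakhsh, S., P\'oczos, B., Salakhutdinov, R., and Smola, A. (2017). Deep sets. \emph{Advances in Neural Information Processing Systems} \textbf{30}.
\end{description}

\end{document}
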